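# Complexity of Penalized Likelihood Estimation under an Orthogonal Design

Claude

*Autonomous unpublished manuscript*

When the model matrix is orthogonal, penalized least squares reduces to thresholding. We ask which other likelihoods are made tractable by orthogonality. Up to a scalar, we fix the model matrix to be that of the full two-level factorial experiment. For every concave penalty other than that of the Lasso, and every regular log-concave likelihood other than the Gaussian, finding the global optimizer is NP-hard. The same dichotomy holds for convex M-estimators, with no smoothness assumption. Penalized least absolute deviations regression and penalized support vector machines are NP-hard on this design with responses $\pm1$.

**Keywords:** NP-hardness; orthogonal design; Walsh–Hadamard matrix; penalized likelihood; least absolute deviations; support vector machines

**AMS Subject Classification:** 62J07; 68Q17

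## 1. Introduction

Nonconvex penalties are best understood under an orthogonal design. Penalized least squares is then a thresholding rule. This fact underlies wavelet denoising [1, 2], the construction of the SCAD penalty [3], and iterative algorithms for general designs [4].

Huo and Chen [5] set this case aside as trivial, and proved that penalized least squares is NP-hard for general model matrices. They adapted their proof to least absolute deviations and support vector machines, and conjectured the same result for logistic and Poisson regression. The hard case thus seems indifferent to the loss function. We ask about the easy case: *for which losses does orthogonality make the global optimizer efficiently computable?*

We show that, among regular log-concave likelihoods, it does so for the Gaussian alone. The others are NP-hard on one classical sequence of orthogonal matrices, the Walsh–Hadamard matrices, even when the responses take only two values.

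The closest earlier work is by Chen et al. [6], who proved strong NP-hardness for a wide class of losses and penalties, including the conjectured cases; see also [7, 8, 9]. These reductions write the combinatorial instance into the model matrix. Here the matrix is prescribed, so the responses must carry the instance. Hardness for a fixed sequence of matrices is known in coding theory [10], where the matrices are built for the purpose. On the positive side, Guha and Harb [11] gave approximation algorithms for sparse wavelet representations under $\ell_q$ error. We know of no published classification of losses for an orthogonal design.

We borrow two devices. Averaging several responses to shape a univariate loss appears in [6]. Our pseudorandom patterns are the bent functions of Rothaus [12] and their vector-valued version [13].

Section 2 formulates the problem. Section 3 gives the general theorem and the characterization of the Gaussian likelihood. Section 4 treats least absolute deviations and other M-estimators, and Section 5 treats support vector machines. Section 6 discusses the scope of the results. Proofs are in the appendices.

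## 2. Problem Formulation

Let $N=2^k$. The Walsh–Hadamard matrix $H$ has entries $\chi_u(a)=(-1)^{u\cdot a}$, with rows $a$ and columns $u$ in $\mathbb F_2^k$. It is the model matrix of the $2^k$ factorial experiment with all interactions, and $H^TH=NI$. We write $H$ for this matrix at every size.

Let $Y\subseteq\mathbb Q$ be the set of admissible responses. For each $y\in Y$, the loss $\ell(y,\cdot):\mathbb R\to\mathbb R$ is assumed convex and bounded below. After adding a function of $y$, we take it to be nonnegative. Primes on $\ell$ denote derivatives in its second argument. With model matrix $\Phi=\sigma H$, the orthogonal penalized likelihood problem is

$$
\text{(OPL)}\qquad \min_x\ F(x)=\sum_a \ell\big(y_a,\sigma (Hx)_a\big)+\lambda_0P(x),\qquad P(x)=\sum_u p(|x_u|).
$$

The functions $\ell$ and $p$ are fixed. The input consists of $y\in Y^N$ and two positive rationals, $\lambda_0$ and $\sigma$.

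One may equivalently use $\Phi=H$ and the penalty $p(|x|/\sigma)$. For the $\ell_0$ penalty, $\sigma$ then has no effect. For the bridge penalty it rescales $\lambda_0$. For the hard-threshold and SCAD penalties it is the usual threshold parameter.

We call (OPL) **hard** if, for every fixed $\varepsilon>0$, it is NP-hard under polynomial-time Turing reductions to find $x$ with

$$
F(x)\le \inf F+N^{1-\varepsilon},\tag{1}
$$

even when all numerators and denominators in the input are bounded by a polynomial in $N$.

### 2.1. Penalty Functions

Throughout the paper we assume the following.

**(P)** The function $p$ is nondecreasing, concave and not linear on $[0,\infty)$, and $p(0)=0$.

This covers all five nonconvex penalties in [5]: $\ell_0$, bridge with exponent in $(0,1)$, hard-threshold, Nikolova, and SCAD. The excluded linear case is the Lasso, for which (OPL) is convex.

Under (P), the function $p(|\cdot|)$ is lower semicontinuous, $p(1)>0$, and

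$$
p(1)\min(t,1)\le p(t)\le p(1)\max(t,1).\tag{2}
$$

## 3. General NP-Hardness under an Orthogonal Design

**Theorem 3.1 (NP-hardness of OPL).** *Suppose that there are responses $y_+,y_-\in Y$ and an open interval on which the following conditions hold.*

*E1. The functions $\ell(y_+,\cdot)$ and $\ell(y_-,\cdot)$ are four times continuously differentiable.*

*E2. $\ell'(y_+,\cdot)>0>\ell'(y_-,\cdot)$.*

*E3. The functions $\ell''(y_+,\cdot)$ and $\ell''(y_-,\cdot)$ are not one and the same constant.*

*Then (OPL) is hard, even for $y\in\{y_+,y_-\}^N$.*

Appendix A contains the proof, whose idea is as follows. A sufficiently strong nonconvex penalty makes the thresholding rule jump, and a coefficient placed at the jump has two equally good values. We attach one such coefficient to each vertex of a graph. Orthogonality removes their interaction at second order.

However, the entrywise product of two columns of $H$ is again a column, so third-order terms of the log-likelihood survive. A signal on the product of two vertex columns couples exactly those two vertices. Breaking the ties optimally then amounts to finding a maximum cut.

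The next theorem says that only the Gaussian likelihood escapes this construction.

**Theorem 3.2 (Characterization of the Gaussian likelihood).** *Suppose that every $\ell(y,\cdot)$ is nonconstant and four times continuously differentiable. Suppose also that, for every $\eta$, the score $\ell'(y,\eta)$ takes both signs as $y$ ranges over $Y$. If*

$$
\ell(y,\eta)=A\,(\eta-\mu(y))^2+\nu(y)\tag{3}
$$

*for some constant $A>0$ and functions $\mu,\nu$, then (OPL) splits into $N$ univariate problems. Otherwise E1–E3 hold and (OPL) is hard.*

The sign condition is mild, because the score of a regular model has mean zero and positive variance. The hardness also persists under the normalization of Fan and Li [3].

**Corollary 3.3.** *Problem (OPL) is hard for logistic, probit and Poisson regression, and for gamma regression with the logarithmic link. For logistic and Poisson regression it remains hard in the form*

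$$
\min_x\ \sum_a\ell\big(y_a,(Hx)_a\big)+N\sum_u p_\sigma(|x_u|),\qquad y\in\{0,1\}^N,
$$

*where $p_\sigma$ is the SCAD penalty with threshold $\sigma$ and any fixed shape parameter $a_0>1$.*

Both statements are proved in Appendix B.

## 4. Least Absolute Deviations and Other M-Estimators

For a loss that depends only on the residual, no smoothness is needed.

**Theorem 4.1 (Penalized M-estimators).** *Let $Y=\mathbb Q$ and $\ell(y,\eta)=\rho(y-\eta)$, where $\rho$ is convex and $\rho(t)\to\infty$ as $|t|\to\infty$. If $\rho$ is a quadratic polynomial, then (OPL) splits into univariate problems. Otherwise it is hard.*

The proof, in Appendix C, smooths $\rho$ by spreading out the responses.

**Corollary 4.2.** *Problem (OPL) is hard for least absolute deviations, quantile regression, Huber's loss, and $\rho(t)=|t|^q$ with $q\ge1$, $q\ne2$.*

Our instances have $\sigma\le1$. For least absolute deviations we may divide the objective by $\sigma$, so minimizing $\|y-Hx\|_1+\lambda_0P(x)$ is already hard.

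## 5. Penalized Support Vector Machines

The hinge loss falls outside the preceding theorems. It has no curvature where E2 holds, and class labels cannot be spread out. Appendix D creates the missing curvature from groups of observations.

**Theorem 5.1 (Penalized support vector machines).** *Let $Y=\{-1,1\}$. Problem (OPL) is hard for $\ell(y,\eta)=[1-y\eta]_+$, and also for $\ell(y,\eta)=|y-\eta|$.*

The three problems of [5] therefore separate on the factorial design. Given the same vector of signs, least squares needs one Walsh transform and a thresholding rule, while the other two problems are NP-hard.

## 6. Discussion and Conclusion

The tractability of the orthogonal case depends on the Gaussian likelihood as well as on the design. For example, Theorem 4.1 applies to Huber's loss however large its cutoff is.

These are worst-case results, and the tuning parameters are part of the input. The gap in (1) is obtained by replication and is smaller than $\lambda_0$. It is therefore not comparable with the gap in [6], which is a growing multiple of $\lambda_0$ but requires general matrices.

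Not every orthogonal design is hard, since the identity matrix separates for every loss. We have not treated the trigonometric design. Nor have we treated the squared hinge loss, which agrees with a Gaussian loss wherever E2 holds.

## Appendix A. Proof of Theorem 3.1

Maximum cut is APX-complete on graphs of maximum degree three [14]. In particular, approximating it within some constant factor is NP-hard. Let $\Gamma$ be such a graph on $\{1,\dots,n\}$, with degrees $d_i\in\{1,2,3\}$. Its maximum cut size satisfies $\mathrm{mc}(\Gamma)\ge n/4$. It thus suffices to find a cut of size $\mathrm{mc}(\Gamma)-o(n)$. All asymptotic statements are uniform in $\Gamma$ as $n\to\infty$.

Our constructions use a bounded number of real constants that depend only on $\ell$ and $p$. Each is needed to accuracy $n^{-O(1)}$. The reduction tries every point of a grid of that mesh in a fixed box containing these constants. It discards guesses that give no valid instance and returns the largest cut found. There are polynomially many guesses, and we need only analyze an accurate one. No computability assumption on $\ell$ or $p$ is required.

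Write $\langle\cdot\rangle$ for the average over rows. We use $\|Hz\|_\infty\le\|z\|_1$, $\langle(Hz)^2\rangle=\|z\|_2^2$, and

$$
\langle Hz\cdot Hz'\cdot Hz''\rangle=\sum_{u+v+w=0}z_uz'_vz''_w.\tag{A1}
$$

For vectors of length $M$, the absolute value of (A1) is at most $\sqrt M\,\|z\|_2\|z'\|_2\|z''\|_2$.

### A.1. A weakly coupled problem

Let $M=2^m$ be the power of four with $4n^3\le M<16n^3$. Choose $u_1,\dots,u_n\in\mathbb F_2^m$ successively. Each must have first coordinate $1$ and differ from every sum of three earlier vectors, with repetitions allowed. This is possible because $M/2>n^3$. The $u_i$ are then distinct, and so are the sums $u_i+u_j$ with $i<j$.

We call the $u_i$ *vertex* indices, and the $u_i+u_j$ with $ij\in\Gamma$ *edge* indices. The other nonzero indices are *idle*. Put

$$
\tau=n^{-14},\qquad \mathcal B=\{z\in\mathbb R^M:\|z\|_2\le n\}.
$$

By (P), $2p(t/2)>p(t)$ for some $t>0$. Hence $t^2+\kappa p(|t|)$ is nonconvex for all large $\kappa$. Fix any $\kappa>0$ for which it is nonconvex.

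**Lemma A.1.** *Fix real numbers $(B,D)\ne(0,0)$. There are constants $\omega,\vartheta_0,\vartheta_1$ with the following property. Let $\theta\in\mathbb R^M$ equal $\vartheta_0+\tau\vartheta_1d_i$ at $u_i$, equal $\omega$ at the edge indices, and vanish elsewhere. Let $r$ satisfy $|r(t)|\le o(1)|t|$ uniformly for $|t|\le n$. With $f=Hz$ and $g=H\theta$, define*

$$
Q(z)=\|z-\theta\|_2^2+\kappa\sum_{u\ne0}p(|z_u|)+r(z_0)+\tau\big(B\langle f^3\rangle+D\langle gf^2\rangle\big).
$$

*If $z\in\mathcal B$ and $Q(z)\le\inf_{\mathcal B}Q+\tau$, then the vertex coordinates of $z$ yield, in polynomial time, a cut of size $\mathrm{mc}(\Gamma)-o(n)$.*

*Proof.* Let $h_\vartheta(t)$ be $(t-\vartheta)^2+\kappa p(|t|)$ minus its minimum. This function is lower semicontinuous and coercive, so its zero set $Z(\vartheta)$ is nonempty and compact. The correspondence $Z$ is monotone and locally bounded, has a closed graph, and tends to $\pm\infty$ with $\vartheta$.

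If $Z$ were single-valued, it would be continuous and onto. Then $t^2+\kappa p(|t|)$ would have a supporting line at every point and would be convex. So some $Z(\vartheta_0)$ has smallest and largest elements $\bar t-\Delta$ and $\bar t+\Delta$, with $\Delta>0$.

We next choose $\omega$ so that $Z(\omega)$ is a single point $\zeta$ and

$$
J:=6B\zeta+2D\omega>0.
$$

If $D\ne0$, give $\omega$ the sign of $D$, with $0<2|\omega|<\min(1,\kappa p(1))$. Then $Z(\omega)=\{0\}$ by (2). If $D=0$, give $\omega$ the sign of $B$ and a large absolute value, avoiding the countably many points where $Z$ is multivalued. Finally, set $\vartheta_1=D\zeta\vartheta_0+J\bar t/2$. Note that $\|\theta\|_2=O(\sqrt n)$ and $\|g\|_\infty=O(n)$.

Up to an additive constant,

$$
Q(z)=\sum_i h_{\vartheta_0}(z_{u_i})+\sum_{\rm edge}h_\omega(z_u)+\sum_{\rm idle}h_0(z_u)+z_0^2+r(z_0)+\tau C(z),\tag{A2}
$$

where

$$
C(z)=B\langle f^3\rangle+D\langle gf^2\rangle-2\vartheta_1\sum_id_iz_{u_i}.
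$$

On $\mathcal B$ we have $C=O(n^5)$.

Compare $z$ with the vector equal to $\bar t+\Delta$ at the vertex indices, $\zeta$ at the edge indices, and zero elsewhere. This gives $z_0^2+r(z_0)\le O(n^{-9})$, so $z_0=o(1)$. Repeat the comparison with the coordinate at $0$ kept equal to $z_0$. The three sums in (A2) then total $O(n^{-9})$. Consequently, uniformly over the coordinates:

- each vertex coordinate is within $o(1)$ of $[\bar t-\Delta,\bar t+\Delta]$;
- each edge coordinate is $\zeta+o(1)$;
- the idle part has Euclidean norm $O(n^{-9/2})$, because $h_0(t)\ge t^2$.

For $s\in[-2,2]^n$, let $z^s$ be $z$ with its vertex coordinates replaced by $t_i=\bar t+\Delta s_i$. Then $z^s\in\mathcal B$. By the bound after (A1), deleting the idle coordinates changes $C(z^s)$ by $O(1/n)$.

Consider a remaining zero-sum triple that contains a vertex index. By looking at first coordinates, we see that exactly two of its entries are vertex indices. It is therefore a permutation of $(u_i,u_i,0)$, or of $(u_i,u_j,u_i+u_j)$ with $ij\in\Gamma$. There are $O(n)$ such triples. Up to terms independent of $s$, we obtain

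$$
C(z^s)=J\sum_{ij\in\Gamma}t_it_j+2(D\zeta\vartheta_0-\vartheta_1)\sum_id_it_i+o(n).
$$

By the choice of $\vartheta_1$, this is a constant plus $J\Delta^2\sum_{ij\in\Gamma}s_is_j+o(n)$.

Now $z=z^s$ for some $s$ with $\|s\|_\infty\le1+o(1)$. Let $s^*\in\{\pm1\}^n$ describe a maximum cut. The first sum in (A2) vanishes at $z^{s^*}$, so $Q(z)\le Q(z^{s^*})+\tau$ gives

$$
\sum_{ij\in\Gamma}s_is_j\le\sum_{ij\in\Gamma}s_i^*s_j^*+o(n).
$$

Compute $s$ to accuracy $o(1)$ and clip it to $[-1,1]^n$. This changes the left side by $o(n)$. That side is affine in each coordinate, so we can move the coordinates to $\pm1$, one at a time, without increasing it. For a sign vector it equals the number of edges minus twice the cut size. $\square$

### A.2. Replication inside an unreplicated design

The next lemma lets each row of a smaller design, which we call a *cell*, carry a list of responses. Here $m$ is arbitrary.

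**Lemma A.2.** *Fix $C_0\ge1$ and a bounded interval $I\ni0$. For each $y$ in a set $Y_0\subseteq Y$, suppose that $\ell(y,0)\le C_0$. Suppose also that there is a convex $C_0$-Lipschitz function $\tilde\ell(y,\cdot)$ with $0\le\tilde\ell\le\ell$ everywhere and $\tilde\ell=\ell$ on $I$.*

*For each $a\in\mathbb F_2^m$, let a function $L_a$ and a list $(Y_a(c))_{c\in\mathbb F_2^l}$ in $Y_0$ satisfy, for all $\eta$,*

$$
L_a(\eta)\ge\frac{|\eta|}{C_0}-C_0,\qquad
\Big|2^{-l}\sum_c\tilde\ell(Y_a(c),\eta)-L_a(\eta)\Big|\le\delta(1+|\eta|).\tag{A3}
$$

*Let $\sigma,\lambda\in(0,1]$, with $\sigma$ rational and $\delta/\lambda$ below a suitable constant. Put*

$$
\bar F(x)=\big\langle L_a(\sigma(Hx)_a)\big\rangle+\lambda P(x).
$$

*From the lists one can build an instance of (OPL), in time polynomial in their total size and $1/\delta$, with the following property. If $x$ satisfies (1), then a prescribed subvector $\bar x$ satisfies*

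$$
\bar F(\bar x)\le\bar F(x')+O(\delta/\lambda)
$$

*for every $x'$ such that all entries of $\sigma Hx'$ lie in $I$.*

*Proof.* Take the least $j$ with $2^{l-j}\le\delta$ and $N^{-\varepsilon}\le\delta$, where $N=2^{m+2j}$. Identify $\mathbb F_2^j$ with the field of order $2^j$; an irreducible polynomial can be found by exhaustive search. Let $\pi$ be the projection onto the first $l$ coordinates.

Index the rows by $(a,b,b')$, and assign to this row the response $Y_a(\pi(bb'))$. Choose a rational $\lambda_0$ with $\lambda-\delta\le\lambda_0/N\le\lambda$. Let $\bar x$ consist of the coordinates $x_{(u,0,0)}$.

Let $\psi(a,c)$ be any function, and let $\bar\psi(a)$ be its mean over $c$. We claim that for every $x$,

$$
\big|\big\langle(\psi(a,\pi(bb'))-\bar\psi(a))\,Hx\big\rangle\big|\le\delta\,\|\psi\|_\infty\|x\|_1.\tag{A4}
$$

Expand $\psi-\bar\psi$ in the characters $\chi_t(c)$, $t\ne0$. There are fewer than $2^l$ coefficients, each bounded by $\|\psi\|_\infty$. The bilinear form $(b,b')\mapsto t\cdot\pi(bb')$ is nondegenerate. Hence the average over $b'$ of $\chi_t(\pi(bb'))\chi_v(b)\chi_{v'}(b')$ is nonzero for exactly one $b$. Its average over $(b,b')$ is therefore $\pm2^{-j}$, which proves (A4).

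Now let $x$ satisfy (1). We first bound $\|x\|_1$. Comparison with the zero vector gives $F(x)/N\le C_0+1$, so $P(x)=O(1/\lambda)$. By (2), there is $S_0=O(1/\lambda)$ with $\sum_u\min(|x_u|,1)\le S_0$. Splitting the coordinates at magnitude one gives

$$
\|x\|_1\le S_0+\sqrt{S_0}\,\|x\|_2.\tag{A5}
$$

By (A3), there are constants $\eta_*,\alpha>0$ such that every list average has slopes at least $\alpha$ at $\eta_*$ and at most $-\alpha$ at $-\eta_*$. Mix the supporting lines of $\tilde\ell$ at these two points, with weights depending on $a$. This yields functions $\psi_\pm(a,c)$, bounded by $C_0$, with $\bar\psi_\pm=\pm\alpha$ and

$$
\tilde\ell(Y_a(c),\eta)\ge\psi_\pm(a,c)\,\eta-C_0\eta_*.
$$

For $x\ne0$, combine these two inequalities at $\eta=\sigma Hx$, with the nonnegative weights $(1\pm Hx/\|x\|_1)/2$. Apply (A4) to $Hx$ and to $(Hx)^2$, whose coefficient vector has $\ell_1$ norm at most $\|x\|_1^2$. We get

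$$
C_0+1\ge\sigma\Big(\alpha\frac{\|x\|_2^2}{\|x\|_1}-2C_0\delta\|x\|_1\Big)-C_0\eta_*.
$$

By (A5), either $\|x\|_1\le2S_0$ or $\|x\|_2^2\ge\|x\|_1^2/(4S_0)$. Since $\delta/\lambda$ is small, both cases give $\sigma\|x\|_1=O(1/\lambda)$.

Next, let $\psi(a,c)$ be a subgradient of $\tilde\ell(Y_a(c),\cdot)$ at $\sigma(H\bar x)_a$. Convexity gives

$$
\langle\ell(y,\sigma Hx)\rangle\ge\langle\tilde\ell(y,\sigma H\bar x)\rangle+\sigma\langle\psi\cdot(Hx-H\bar x)\rangle.
$$

For each $a$, the function $Hx-H\bar x$ has mean zero over $(b,b')$. So the last term is $O(\delta/\lambda)$ by (A4). By (A4) applied to the constant column, and by (A3), the preceding term is $\langle L_a(\sigma H\bar x)\rangle+O(\delta/\lambda)$. As $P(\bar x)\le P(x)=O(1/\lambda)$, it follows that

$$
F(x)/N\ge\bar F(\bar x)-O(\delta/\lambda).
$$

Finally, extend $x'$ by zeros. Its fitted values lie in $I$, so (A3) and (A4) give $F(x')/N\le\bar F(x')+O(\delta)$. Now apply (1). $\square$

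### A.3. The reduction

By E3, one of two cases occurs.

1. The functions $\ell''(y_\pm,\cdot)$ differ on an open set.
2. They agree on the interval, and their common derivative is nonzero on an open set. They are positive there, since they are nonnegative throughout.

Choose $\eta_0\ne0$ in that open set. Replacing $\eta$ by $-\eta$ and exchanging $y_\pm$ if necessary, assume $\eta_0>0$.

Let $I$ be a bounded interval containing $0$ and a neighborhood of $\eta_0$. For a large constant $C_1$, put

$$
R_\pm(\eta)=\tilde\ell(y_\pm,\eta)=\inf_t\{\ell(y_\pm,t)+C_1|\eta-t|\}.
$$

These functions are convex, nonnegative and Lipschitz. They lie below $\ell(y_\pm,\cdot)$ and agree with them on $I$.

By E2, there is a convex combination $R$ of $R_+$ and $R_-$, with positive weights, such that $R'(\eta_0)=0$. Let $S$ be the multiple of $R_+-R_-$ with $S'(\eta_0)=1$. Define

$$
A=\tfrac12R''(\eta_0),\qquad B=\frac{R'''(\eta_0)}{6A},\qquad D=-S''(\eta_0).
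$$

In both cases $A>0$. In the first case $D\ne0$, and in the second $B\ne0$. Take $\theta$ and $g$ from Lemma A.1, let $p_\infty=\lim_{t\to\infty}p(t)/t$, and set

$$
\sigma=\tau,\qquad A_\tau=\frac{A}{1-\tau\kappa p_\infty D/2},\qquad \lambda=\tau^2A_\tau\kappa,\qquad\delta=\tau^6,
$$

$$
L_a=R-\tau A_\tau\big(\kappa p_\infty+2g(a)\big)S.
$$

The coefficient of $S$ is $o(1)$, so $L_a$ is still a convex combination of $R_\pm$. The convex function $R$ has a strict minimum and hence grows at least linearly. As $S$ is Lipschitz, the first condition in (A3) holds. Rounding the mixture weights gives lists of length $O(1/\delta)$ in $\{y_+,y_-\}$ that satisfy the second.

Apply Lemma A.2. Let $T=\eta_0/\tau$, and let $z$ be $\bar x$ with $T$ subtracted from its coordinate at $0$. The fitted values are then $\eta_0+\tau f$, where $f=Hz$. Up to an additive constant,

$$
\frac{\bar F(\bar x)}{\tau^2A_\tau}=\Psi(z)+\kappa\sum_{u\ne0}p(|z_u|)+r(z_0),\tag{A6}
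$$

where

$$
\Psi(z)=\frac{\langle L_a(\eta_0+\tau f)-L_a(\eta_0)\rangle}{\tau^2A_\tau}+\kappa p_\infty z_0,
\qquad r(t)=\kappa\big[p(|T+t|)-p(T)-p_\infty t\big].
$$

Points of $\mathcal B$ have $\|f\|_\infty\le4n^{5/2}$, so their fitted values lie in $I$. By Lemma A.2, the value of (A6) at $z$ exceeds its value at any point of $\mathcal B$ by at most $O(\tau^2)$.

Every chord of $p$ with an endpoint at $T$ has slope between $p_\infty$ and $p(T)/T$, and $p(T)/T\to p_\infty$. Thus $|r(t)|\le o(1)|t|$ for $t\ge-T$. For $t<-T$, the bound $r(t)\ge-o(1)|t|$ follows from $p\ge0$.

The definitions give

$$
L_a'(\eta_0)=-\tau A_\tau(\kappa p_\infty+2g),\quad
\tfrac12L_a''(\eta_0)=A_\tau(1+\tau Dg),\quad
\tfrac16L_a'''(\eta_0)=A_\tau(B+O(\tau n)).
$$

The fourth derivatives are uniformly bounded near $\eta_0$. Taylor's formula therefore shows that, on $\mathcal B$,

$$
\Psi(z)=\|z-\theta\|_2^2-\|\theta\|_2^2+\tau\big(B\langle f^3\rangle+D\langle gf^2\rangle\big)+O(\tau^2n^{10}).\tag{A7}
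$$

The error is $o(\tau)$.

In particular, $\Psi\ge n^2/2$ on the boundary of $\mathcal B$. Since $\Psi$ is convex and $\Psi(0)=0$, we have $\Psi(z)\ge n\|z\|_2/2$ outside $\mathcal B$. So (A6) exceeds one outside $\mathcal B$, whereas it vanishes at the origin. Hence our $z$ lies in $\mathcal B$.

By (A6) and (A7), $Q(z)\le\inf_{\mathcal B}Q+o(\tau)$. Lemma A.1 supplies the cut. All sizes and numbers in the construction are polynomial in $n$, and the theorem follows. $\square$

## Appendix B. Proofs of Theorem 3.2 and Corollary 3.3

Under (3), the total loss is a constant plus $AN\sigma^2\|x-\hat x\|_2^2$, where $\hat x=H^T\mu(y)/(N\sigma)$. So the problem splits.

Suppose now that E1–E3 hold for no pair of responses and no interval. Fix $\eta$. Any two responses with scores of opposite signs at $\eta$ have the same constant second derivative near $\eta$. Both signs occur, so all responses with nonzero score at $\eta$ share this constant, say $2A(\eta)$. A nonzero score remains nonzero nearby. Hence $A(\eta)$ is locally constant, and so equals a constant $A$.

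Fix $y$. We have $\ell''(y,\cdot)=2A$ wherever $\ell'(y,\cdot)\ne0$, and $\ell''(y,\cdot)=0$ in the interior of the remaining set. By continuity, $\ell''(y,\cdot)$ takes only the values $0$ and $2A$, so it is constant. As $\ell(y,\cdot)$ is nonconstant, that constant is $2A$. A nonconstant affine function is unbounded below, so $A>0$. This is (3), and Theorem 3.2 follows. $\square$

The four models in Corollary 3.3 satisfy the hypotheses of Theorem 3.2 and are not of the form (3).

For the second assertion, note that $p_\sigma(t)=\sigma^2p_1(t/\sigma)$. The displayed problem is thus (OPL) with $p=p_1$ and $\lambda_0=N\sigma^2$. Here $p_\infty=0$, so Appendix A produces this value of $\lambda_0$ if we take $\kappa=1/A$.

Write the loss as $b(\eta)-y\eta$, with $b(\eta)=\log(1+e^\eta)$ or $b(\eta)=e^\eta$. Take $y_+=0$ and $y_-=1$. Choose $\eta_0<0$, before the reflection in Section A.3, so that $2A=b''(\eta_0)<1/(a_0-1)$. Then E2 holds near $\eta_0$ and $b'''(\eta_0)\ne0$. Also, $t^2+\kappa p_1(t)$ has negative second derivative on $(1,a_0)$. So this $\kappa$ is admissible. $\square$

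## Appendix C. Proof of Theorem 4.1

The quadratic case is (3). Suppose that $\rho$ is not quadratic. Let $\xi$ be the sum of four independent uniform variables on $[0,1]$, and put $\rho_w(t)=\mathbb E\rho(t+w\xi)$.

The function $\rho_w$ is convex, coercive and four times continuously differentiable. It tends to $\rho$ as $w\downarrow0$. A pointwise limit of polynomials of degree at most two is again such a polynomial, so $\rho_w$ is not quadratic for some rational $w>0$. By Theorem 3.2, the loss $\rho_w(y-\eta)$ satisfies E1–E3 for some rational $y_\pm$.

Choose $\eta_0$ and $I$ for this loss as in Section A.3. Let $\tilde\rho(t)=\inf_s\{\rho(s)+C_1|t-s|\}$, with $C_1$ so large that $\tilde\rho(y-\eta)=\rho(y-\eta)$ for $y\in[y_\pm,y_\pm+4w]$ and $\eta\in I$. Run Section A.3 with

$$
\tilde\ell(y,\eta)=\tilde\rho(y-\eta),\qquad R_\pm(\eta)=\mathbb E\,\tilde\rho(y_\pm+w\xi-\eta).
$$

These $R_\pm$ are convex and Lipschitz, and they agree with $\rho_w(y_\pm-\cdot)$ on $I$.

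Only the lists need to change. Replace each entry $y_\pm$ by the $q^4$ entries

$$
y_\pm+w(i_1+i_2+i_3+i_4)/q,\qquad 1\le i_1,\dots,i_4\le q,
$$

where $q$ is a power of two. Because $\tilde\rho$ is Lipschitz, their average loss is within $O(1/q)$ of $R_\pm$, uniformly in $\eta$. Thus (A3) holds with lists of polynomial length, and the rest of the proof applies unchanged. $\square$

## Appendix D. Proof of Theorem 5.1

Both losses are $1$-Lipschitz, equal $1-y\eta$ on $[-1,1]$, and are at least the hinge loss everywhere. Let $[\eta]$ be the point of $[-1,1]$ nearest to $\eta$. For $|\mu|\le1/4$, the mixture $L^\mu=\frac{1+\mu}2\ell(1,\cdot)+\frac{1-\mu}2\ell(-1,\cdot)$ satisfies

$$
L^\mu(\eta)\ge1-\mu[\eta]+\tfrac14\big|\eta-[\eta]\big|,\tag{D1}
$$

with equality on $[-1,1]$. Lemma A.2 applies to these cell losses, with $\tilde\ell=\ell$ and $I=[-1,1]$.

We will reproduce the function of Lemma A.1 with $B=0$, $D=1$ and $r=0$, namely

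$$
Q(z)=\|\theta\|_2^2+\langle\varphi_a(f(a))\rangle+\kappa\sum_{u\ne0}p(|z_u|),\qquad
\varphi_a(t)=(1+\tau g(a))t^2-2g(a)t.
$$

Each $\varphi_a$ is convex for large $n$.

**Parameters.** Put $K_0=4n^3$ and $W=n^{32}$. Let $q$ and $U$ be the least powers of two with $q\ge n^{11}$ and $U\ge12W\sqrt M$. For $K\in\{K_0(1+i/W):1\le i\le W\}$, set

$$
T_0=KU,\qquad T_1=KU/\sqrt M.
$$

As $K$ varies, the intervals $[T_1-6K_0,T_1+6K_0]$ lie in $[1,\infty)$ and have disjoint interiors. The same holds for $T_0$. The right derivative $p'$ decreases by at most $p(1)$ on $[1,\infty)$. Hence some $K$ satisfies

$$
p(T+t)=p(T)+p'(T)t+O(K/W)\qquad\text{for }T\in\{T_0,T_1\},\ |t|\le3K.\tag{D2}
$$

The reduction tries all $W$ values of $K$, and we analyze this one. Let $\gamma=n^{-C_2}$, where the integer $C_2$ is chosen sufficiently large below. Put

$$
\sigma=\frac1{KqU^2},\qquad\lambda=\frac{\kappa\gamma}{(qU^2)^2}.
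$$

**Cells.** The cells are quadruples $(a,b,d,e)$ from binary vector spaces of sizes $M,q,q,U^2$. On a space of even dimension, let $\beta(a)=(-1)^{a_1a_2+a_3a_4+\cdots}$. Each sum $\sum_a\beta(a)\chi_u(a)$ is plus or minus the square root of the size of the space, as one sees by factoring over pairs of coordinates.

Call a cell *free* if $(d,e)=(0,0)$, and *pinned* otherwise. A pinned cell has the target

$$
\eta^\circ=\begin{cases}\beta(a)\chi_d(b)\beta(e),&d\ne0,\\ \beta(e),&d=0,\end{cases}
$$

and the loss $L^\mu$ with $\mu=\eta^\circ/4$. By (D1), this loss is at least $3/4+|\eta-\eta^\circ|/4$, with equality at the target.

Divide $[-K,K]$ into $q$ equal intervals, indexed by $b$. Let $s_{ab}=O(K)$ be the slope of the chord of $\varphi_a$ over interval $b$. The free cell $(a,b,0,0)$ has the loss $L^\mu$ with $\mu=-\gamma Ks_{ab}$. For large $C_2$ we have $|\mu|\le1/4$.

Let $G=(qU^2/\gamma)\bar F$. Index the coefficients by $(u,v,w,w')$ and write $\eta=\sigma Hx$. Then

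$$
G(x)=\frac1{\gamma Mq}\sum_{\rm cells}L^\mu(\eta)+\kappa\sum_{u,v}\ \operatorname*{avg}_{w,w'}\,p(|x_{uvww'}|).
$$

Once $\gamma$ is fixed, we apply Lemma A.2 with a sufficiently small $\delta=n^{-O(1)}$. It gives $\bar x$ with $G(\bar x)\le G(x')+o(\tau)$ whenever the fitted values of $x'$ lie in $[-1,1]$.

**Coefficients.** Given $x$, put $\xi_{ab}=[\eta(a,b,0,0)]$, and let $\hat\xi_{uv}$ be the average of $\xi_{ab}\chi_u(a)\chi_v(b)$. Define the deviation

$$
\mathcal E(x)=\frac1{Mq}\Big(\sum_{\rm free}|\eta-\xi|+\sum_{\rm pinned}|\eta-\eta^\circ|\Big).
$$

We have $x=\frac{K}{Mq}H^T\eta$. In the transform of the targets, summation over $b$ leaves only $d=v$. Thus, with an error of at most $K\mathcal E(x)$,

$$
x_{uvww'}=K\hat\xi_{uv}+\begin{cases}\pm\chi_w(v)\,T_1,&v\ne0,\\ \pm T_0-K,&u=v=0,\\ 0,&u\ne0,\ v=0.\end{cases}\tag{D3}
$$

In the first line, the sign $\pm$ depends only on $(u,w')$, so the coefficient of $T_1$ averages to zero over $w$. In the second line, the sign is $U^{-1}\sum_e\beta(e)\chi_{w'}(e)$, which averages to $1/U$ over $w'$.

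Compare $\bar x$ with the vector that has $\xi=0$ and $\mathcal E=0$. By (D1), (D3) and (2),

$$
\mathcal E(\bar x)=O\big(\gamma(K^2+MqKU)\big).
$$

We choose $C_2$ so that $MqK^2\,\mathcal E(\bar x)=o(\tau)$.

Now let $x$ be either $\bar x$ or a vector with $\mathcal E=0$. Take a pair $(u,v)$ from the first two lines of (D3). By (D2) and the sign averages, its average penalty is $p(T_1)$ or $p(T_0)$, respectively, with an error $O(K/W+K/U+K\mathcal E)$. There are at most $Mq$ such pairs. Their total contribution to $G$ is therefore a constant plus $o(\tau)$.

**The effective loss.** Put $z_u=K\hat\xi_{u0}$ and $f=Hz$, so that $f(a)=(K/q)\sum_b\xi_{ab}$. The lengths $t_{ab}=(K/q)(\xi_{ab}+1)$ lie in $[0,2K/q]$ and sum over $b$ to $f(a)+K$. Up to a constant, the terms $-\mu[\eta]$ of the free cells contribute $\langle\sum_bs_{ab}t_{ab}\rangle$ to $G$.

The chord slopes increase from left to right. For a given $f(a)$, the inner sum is therefore smallest when the intervals are filled in that order. Its value is then the piecewise linear interpolant of $\varphi_a$ at $f(a)$, minus $\varphi_a(-K)$. The interpolation error is $O(K^2/q^2)=o(\tau)$.

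For $x=\bar x$ and $u\ne0$, let $\tilde z_u$ be an entry of least absolute value among the $\bar x_{u0ww'}$. Put $\tilde z_0=z_0$. By (D3), $\|H\tilde z-f\|_\infty\le MK\mathcal E(\bar x)$. Since $\varphi_a$ is $O(K)$-Lipschitz on $[-2K,2K]$, we conclude that

$$
G(\bar x)\ge G_0+Q(\tilde z)-o(\tau),
$$

where $G_0$ does not depend on $\bar x$.

Conversely, any $z'\in\mathcal B$ has $\|Hz'\|_\infty\le K$. Fill the intervals in order up to $(Hz')_a$, and set the pinned cells to their targets. This gives $x'$ with $\mathcal E(x')=0$ and $x'_{u0ww'}=z'_u$ for all $u\ne0$. Hence

$$
G(x')=G_0+Q(z')+o(\tau).
$$

It follows that $Q(\tilde z)\le\inf_{\mathcal B}Q+o(\tau)$. Comparison with the origin gives

$$
(1-o(1))\|\tilde z\|_2^2\le2\|\theta\|_2\|\tilde z\|_2+o(1),
$$

so $\tilde z\in\mathcal B$. Lemma A.1 now gives a cut of size $\mathrm{mc}(\Gamma)-o(n)$. $\square$
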